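\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{design}{Design Condition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ts}{\widetilde{s}}

\title{What distributed optimality schemes can keep private in linear power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed secondary frequency controllers exchange signals from which the demand of individual users may be inferred. Kasis, Khan, Polycarpou and Timotheou gave a masked scheme that is asymptotically stable and optimal. However, an eavesdropper that hears all links of a unit and knows the initial controller states still recovers that unit's steady state prosumption. This study determines what can be kept private in the same model, with linear swing dynamics, public quadratic costs, public initial states and Lipschitz loads that eventually become constant. Our eavesdropper hears every message, may read linear meters on the grid and may collude with units. We identify a subspace such that every scheme that reaches the optimal allocation, even with encryption, reveals the steady state prosumption modulo this subspace. We then give one distributed scheme that meets this limit against all such eavesdroppers and converges exponentially to the exact optimum on any connected network. Two load profiles that agree on the colluding units, and whose optimal prosumptions differ by an element of the subspace, are indistinguishable in the sense of Gaussian differential privacy. The scheme uses one secret real number common to all units. Without any shared secret, the same guarantee holds for profiles with equal final total demand, which is no restriction when some unit colludes. The privacy level is characterized exactly. It can be made arbitrarily strong at an unchanged convergence rate, at the price of larger transients.
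\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$\cN,\ \cU,\ \cC$ & sets of buses, of active units and of colluding units\\
$\omega,\ \eta$ & frequency deviations and power angle differences\\
$p^L,\ g,\ \ts$ & uncontrollable demand, controllable supply and prosumption\\
$p^c,\ u$ & communicated power commands and unit inputs\\
$n,\ w,\ \kappa$ & command mask, power mask and common key\\
$\sigma,\ a$ & magnitude and time schedule of the masks\\
$\Pi$ & map from final demand to optimal prosumption\\
$\cV$ & concealable subspace
\end{tabular}

\section{Introduction}

\textbf{Motivation and literature survey:}
Distributed controllers can restore the frequency of a power network and share the required effort at minimum cost \cite{li,zhao,trip,kml}, in some settings at an exponential rate \cite{weit}. The signals they exchange depend on the demand of the participants, and hence on their daily activities. This has motivated privacy-preserving designs such as \cite{fan,source}.

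The starting point of this study is the work of Kasis, Khan, Polycarpou and Timotheou \cite{source}. Its main theorem states that a primal-dual controller remains globally convergent, and optimal at steady state, when it is perturbed by a masking signal that obeys a local matrix inequality. No rate is given, and privacy means that the prosumption is not determined by the intercepted signals. If the eavesdropper knows that the mask vanishes at equilibrium, the steady state is protected there only when one of the unit's links escapes interception.

The same difficulty appears in consensus and resource allocation. Perturbations that the agents choose without coordination can preserve exact convergence, but they then fail against an eavesdropper that hears all links of an agent \cite{mo,reza}. Differentially private algorithms withstand such an eavesdropper at a loss of accuracy \cite{nozari,wu}. Exactness is recovered with correlated masks; see \cite{gupta} and the recent works \cite{maith,ren}. The masks in \cite{gupta,maith} are exchanged over confidential links, and their protection depends on the position of the colluding agents in the communication graph. These works treat adversaries that observe the algorithm. In a power network every participant can also measure a frequency, which no encryption hides.

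Privacy against sensors on a physical system has been related to input observability \cite{kawano}, and has been quantified through the Chapman--Robbins bound \cite{alisic}. The connection between secrecy and undetectable attacks \cite{pasq} is developed in \cite{john}. Recent work on swing dynamics protects the parameters of a released network model \cite{wudv}. We are not aware of a result that determines which load information survives exact optimal frequency control when both the messages and the grid are observed.

\textbf{Contribution:}
We answer this question for the linear model of \cite{source}, with public costs and initial states and with loads that eventually become constant.
\begin{enumerate}[(i)]
\item To each eavesdropper we associate a \emph{concealable subspace} $\cV$. Under every optimal scheme, the eavesdropper recovers the steady state prosumption modulo $\cV$ (Theorem~\ref{thm:limit}).
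\item We propose the \emph{Masked Averaging scheme}. It converges exponentially to the exact optimum for all positive gains and all mask magnitudes. With one common key, it gives Gaussian differential privacy for every pair of load profiles that agree on the colluding units and are not separated by (i). With no key, it does so for all such pairs with equal final total demand (Theorem~\ref{thm:main}).
\item We characterize the privacy level of the scheme exactly (Theorem~\ref{thm:exact}). Under a local condition on the meters and honest units, we obtain a lower bound on the estimation error that holds at all times and does not depend on the size of the network (Proposition~\ref{prop:local}).
\item We show that hiding a change of the steady state flows from single frequency meters requires randomness in the grid itself, and that the scheme uses the least possible order of phase variance as privacy becomes strong (Proposition~\ref{prop:var} and Section~\ref{sec:disc}).
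\end{enumerate}
Item (ii) strengthens the main theorem of \cite{source} and its privacy guarantees. Item (i) shows that no other scheme can protect more pairs of profiles than the keyed version.

Several ingredients are known. Without masks, our controller is that of Trip and De Persis \cite{trip}, adapted to the present units. Adding a common secret to all consensus messages appears in \cite{kia}. The motions that we hide in the noise are undetectable attacks in the sense of \cite{pasq}. Hiding a function in a Gaussian process is the mechanism of \cite{hall}, and the privacy measure is that of \cite{dong}.

\textbf{Paper structure:}
Section~\ref{sec:form} gives the model and the problem. Section~\ref{sec:limits} establishes the limits that apply to all schemes. Section~\ref{sec:scheme} presents the proposed scheme and the main theorem. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

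\textbf{Notation:}
We write $\one$ for a vector of ones, $e_k$ for a unit vector, $\col$ for vertical stacking and $\partial$ for $d/dt$. For an index set $S$, $I_S$ consists of the rows of the identity indexed by $S$, and $v_S=I_Sv$. The normal law with mean $r$ and variance $\sigma^2$ is $N(r,\sigma^2)$, and $\Phi$ is the standard normal distribution function.

\section{Problem Formulation}\label{sec:form}

\subsection{Power network model}
The network is a connected graph on the buses $\cN$, $|\cN|\ge2$, with incidence matrix $A$. The inertias, dampings and line susceptances form the positive diagonal matrices $M$, $D$ and $B$, and $L=ABA^T$. Each active unit $k\in\cU$ is located at a bus $j(k)$. We let $E_{jk}=1$ if $j=j(k)$ and $E_{jk}=0$ otherwise. A bus may host any number of units, including none. As in \cite{source},
\begin{equation}\label{eq:net}
\dot\eta=A^T\omega,\qquad M\dot\omega=-E\ts-D\omega-AB\eta,\qquad \ts=p^L-g .
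\end{equation}
Here $p^L_k$ is the uncontrollable demand of unit $k$, $g_k$ is its controllable supply and $\ts_k$ is its \emph{prosumption}. In the notation of \cite{source}, $g_k$ is $p^M$ for a generator and $-d^c$ for a controllable load.

A \emph{load profile} is a Lipschitz function $p^L:[0,\infty)\to\R^{\cU}$ that is constant after some finite time. Its final value is denoted by $\bar p^L$. Constant profiles, which describe a step at $t=0$, are the case analyzed in \cite{source}. All initial states are arbitrary, but do not depend on the profile.

\subsection{Generation and controllable demand dynamics}
Unit $k$ responds to its input $u_k$ according to
\begin{equation}\label{eq:unit}
\tau_k\dot x_k=-x_k+m_k(u_k-\omega_{j(k)}),\qquad g_k=x_k+h_k(u_k-\omega_{j(k)}),
\end{equation}
where $\tau_k,h_k>0$. Generators have $m_k>0$. Controllable loads have $m_k=0$ and $x_k\equiv0$, and for them $\tau_k$ is a free design constant. The units communicate over a connected graph with incidence matrix $H$.

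\subsection{Prosumption cost minimization problem}
The optimal allocation solves
\begin{equation}\label{eq:opt}
\min_g\ \sum_{k\in\cU}\tfrac12q_kg_k^2\quad\text{subject to}\quad\one^Tg=\one^T\bar p^L ,
\end{equation}
where $q_k>0$. We keep the gain condition $q_k(m_k+h_k)=1$ of \cite{source} throughout. With $Q=\mathrm{diag}(q_k)$, define
\begin{equation}
\lambda(p)=\frac{\one^Tp}{\one^TQ^{-1}\one},\qquad \Pi p=p-\lambda(p)Q^{-1}\one .
\end{equation}
The solution of \eqref{eq:opt} is $g^*=\lambda^*Q^{-1}\one$ with $\lambda^*=\lambda(\bar p^L)$, and the optimal prosumption is $\ts^*=\Pi\bar p^L$.

\begin{definition}
A scheme is \emph{optimal} if, for every load profile, it produces a measurable and locally bounded $\ts$ such that $\omega(t)\to0$ and $\ts(t)\to\Pi\bar p^L$ almost surely.
\end{definition}

Such a scheme may be centralized, nonlinear or randomized, and may use encryption.

\subsection{Eavesdropper and privacy definitions}
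In \cite{source}, an eavesdropper may know the signals to and from one unit (K1), the control dynamics (K2) and the limit of the mask (K3). We grant it more.

\begin{definition}\label{def:eav}
An eavesdropper is specified by a matrix $C$ and a proper subset $\cC$ of $\cU$, either of which may be empty. It knows the model, all parameters, all initial states of the network, units and power commands, and the laws of all random signals. Its \emph{view} consists of the following, on all of $[0,\infty)$:
\begin{enumerate}[(i)]
\item every communicated signal;
\item the meter readings $z=C\col(\eta,\omega)$;
\item all local variables, random signals and keys of the units in $\cC$.
\end{enumerate}
The readings include $\omega_{j(k)}$ for each $k\in\cC$. Units outside $\cC$ are called \emph{honest}.
\end{definition}

\begin{definition}\label{def:priv}
Two load profiles are \emph{$\mu$-indistinguishable} if a single randomized map sends $N(0,1)$ to the law of the view under the first, and $N(\mu,1)$ to its law under the second. They are \emph{separated} if these laws are mutually singular.
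\end{definition}

The first notion gives $\mu$-Gaussian differential privacy \cite{dong} for the pair. By data processing, the two laws are then within total variation distance $2\Phi(\mu/2)-1$ and within $\chi^2$-divergence $e^{\mu^2}-1$. Separated profiles can be told apart without error.

\subsection{Problem Statement}
\begin{problem}\label{prob}
Find a scheme that:
\begin{enumerate}[(i)]
\item is optimal and converges exponentially;
\item uses local information and applies to all connected power and communication networks;
\item without knowing the eavesdropper, hides every pair of load profiles that agree on $\cC$ and that some optimal scheme could hide.
\end{enumerate}
\end{problem}

\section{Limits of optimal schemes}\label{sec:limits}

\subsection{The Privacy-Preserving scheme}
The scheme of \cite{source} is
\[
\widetilde\Gamma\dot\psi=H^Tp^c,\qquad\Gamma\dot p^c=\ts-H\psi+n,\qquad u=p^c ,
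\]
with positive diagonal $\widetilde\Gamma,\Gamma$ and a mask $n$ that vanishes at equilibrium. By \cite[Theorem~2]{source}, its solutions for constant loads approach the set of equilibria, so $\ts-H\psi\to0$. The entry $(H\psi)_k$ is computable from $\psi(0)$ and the signals to and from unit $k$. Hence these data reveal $\ts^*_k$, a possibility noted in \cite{source}. We now ask how much of this loss is forced by optimality itself.

\subsection{The concealable subspace}
Consider the polynomial matrix
\begin{equation}\label{eq:P}
P(s)=\begin{bmatrix}Ms^2+Ds+L&E\\ C\col(A^T,sI)&0\\0&I_{\cC}\end{bmatrix}.
\end{equation}

\begin{definition}
The \emph{concealable subspace} $\cV\subseteq\R^{\cU}$ is the set of values $\nu(0)$, where $(\vartheta,\nu)$ ranges over the real polynomial vectors with $P(s)\col(\vartheta(s),\nu(s))\equiv0$.
\end{definition}

Its elements are changes of prosumption that the honest units can bring about without moving any meter. The first block row of \eqref{eq:P} shows that $\one^Tv=0$ for all $v\in\cV$.

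\begin{theorem}\label{thm:limit}
For each eavesdropper there is a causal estimator, based on its view, that converges almost surely to the orthogonal projection of $\ts^*$ onto $\cV^\perp$ under every optimal scheme. Hence two profiles whose final values differ by $\bar\delta$, with $\Pi\bar\delta\notin\cV$, are separated under every optimal scheme.
\end{theorem}

The next proposition describes $\cV$ in the cases of most interest.

\begin{proposition}\label{prop:V}
\begin{enumerate}[(i)]
\item If $C$ has $N_z$ rows, then $\dim\cV\ge|\cU\setminus\cC|-N_z-1$.
\item Let $z=\omega_S$ for some $S\subseteq\cN$. Suppose that $|S|\le1$ or that every bus in $S$ hosts an honest unit. Then
\begin{equation}\label{eq:static}
\cV=\{v:\ v_\cC=0,\ L\vartheta+Ev=0\text{ for some }\vartheta\text{ with }\vartheta_S=0\}
\end{equation}
and $\dim\cV=|\cU\setminus\cC|-\max\{|S|,1\}$. In particular, if $|S|\le1$ then $\cV=\{v:v_\cC=0,\ \one^Tv=0\}$.
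\item Let $z=\omega_S$ and let every bus host an honest unit. For an honest unit $k$, we have $v_k=0$ for all $v\in\cV$ if and only if $k$ is the only honest unit at $j(k)$ and $S$ contains $j(k)$ and all its neighbours.
\end{enumerate}
\end{proposition}

By (i), each meter removes at most one dimension, although it records a whole trajectory. For $S\neq\emptyset$, eliminating $\vartheta$ from \eqref{eq:static} shows that the meters reveal the injections of the network Kron-reduced to $S$.

\subsection{The need for physical randomness}
\begin{proposition}\label{prop:var}
Consider two profiles whose final values differ by $\bar\delta$, and let $L\vartheta=-E\Pi\bar\delta$. Consider an optimal scheme for which $\theta^\infty=\lim_{t\to\infty}\int_0^t\omega$ exists almost surely and has finite variance under both profiles. Suppose that the profiles are $\mu$-indistinguishable, $\mu>0$, both for an eavesdropper that meters only $\omega_i$ and for one that meters only $\omega_j$. Then, under the first profile,
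\begin{equation}\label{eq:var}
\Var\theta^\infty_i\ \ge\ \frac{(\vartheta_i-\vartheta_j)^2}{4(e^{\mu^2}-1)} .
\end{equation}
\end{proposition}

If $E\Pi\bar\delta\ne0$, the numerator is positive for some $i,j$. Thus encryption, or masks that cancel before they reach the grid, cannot by themselves hide such a change from all single frequency meters.

\section{Masked Averaging scheme}\label{sec:scheme}

\subsection{Masked Averaging scheme}
Each unit communicates only its power command $p^c_k$ and implements
\begin{subequations}\label{eq:scheme}
\begin{align}
\Gamma\dot p^c&=g-Q^{-1}(p^c+\kappa\one)-HH^Tp^c+n,\label{eq:pc}\\
u_k&=p^c_k+\kappa+w_k/h_k ,
\end{align}
\end{subequations}
where $\Gamma$ is any positive diagonal matrix. The mask $n$ hides the supply from the messages, and the mask $w$ hides the demand from the grid. In the \emph{keyless} version $\kappa=0$. In the \emph{keyed} version $\kappa\sim N(0,\sigma^2)$ is drawn once and is known to all units.

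\begin{design}\label{dc}
Let $\sigma>0$ and $\alpha_k=(m_k+h_k)/(h_k\tau_k)$. Each unit generates
\begin{equation}\label{eq:masks}
dn_k=-\alpha_kn_k\,dt+\sigma a(t)\,dW_k,\qquad dw_k=-\alpha_kw_k\,dt+\sigma a(t)\,dW'_k .
\end{equation}
The $W_k,W'_k$ are standard Brownian motions and $n_k(0),w_k(0)\sim N(0,\sigma^2)$. All of these and $\kappa$ are independent. The public schedule $a$ is piecewise $C^1$, and $0\le a(t)\le a_0e^{-\beta t}$ for some $a_0>0$ and $\beta\ge0$.
\end{design}

We say that $a$ \emph{covers} $T>0$ if $\inf_{[0,T]}a>0$. The schedule $e^{-\beta t}$ covers every $T$. The indicator of $[0,T]$ covers $T$, and it draws no randomness after that time.

\begin{Remark}
In contrast to \cite{source}, the masks are not restricted by any matrix inequality. They need not sum or integrate to zero, because the frequency corrects whatever imbalance they cause. For a generator, the pole $-\alpha_k$ is placed at the zero of \eqref{eq:unit}. This is what allows a finite burst of noise to protect the whole future.
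\end{Remark}

\subsection{Privacy analysis}
Fix an eavesdropper and two profiles $p^L$ and $p^L+\delta$ with $\delta_\cC\equiv0$.

\begin{definition}\label{def:silent}
A \emph{silent motion} is a triple $(\theta,v,c)$ with the following properties. The function $v$ is locally absolutely continuous with locally square integrable derivative, and
\begin{equation}\label{eq:silent}
M\ddot\theta+D\dot\theta+L\theta+Ev=0,\quad\theta(0)=\dot\theta(0)=0,\quad C\col(A^T\theta,\dot\theta)=0,\quad v_\cC=0 .
\end{equation}
The constant $c\in\R$ is zero if the scheme is keyless or $\cC\ne\emptyset$.
\end{definition}

For such a motion, put $y=\delta-v-cQ^{-1}\one$, $o=E^T\dot\theta$ and
\begin{equation}\label{eq:f}
f_k=\frac{\dot y_k+\alpha_ky_k}{a},\qquad f'_k=\frac{\dot y_k+y_k/\tau_k+h_k(\dot o_k+\alpha_ko_k)}{a}.
\end{equation}
Here $0/0=0$, and a nonzero number divided by $0$ is infinite. The \emph{cost} of the motion is
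\begin{equation}\label{eq:J}
J=c^2+\sum_{k\in\cU}\Big(y_k(0)^2+(y_k(0)+m_kc)^2+\int_0^\infty(f_k^2+f_k'^2)\,dt\Big).
\end{equation}

\begin{theorem}\label{thm:exact}
Let Design Condition~\ref{dc} hold.
\begin{enumerate}[(i)]
\item The profiles $p^L$ and $p^L+\delta$ are $\mu$-indistinguishable if and only if some silent motion has $J\le\sigma^2\mu^2$.
\item Let a silent motion have $0<J<\infty$. For every unit $k$, time $t\ge0$ and estimator $\hat S$ based on the entire view,
\begin{equation}\label{eq:mse}
\sup_{r\in\R}\ \Ex_{p^L+r\delta}\big(\hat S-\ts_k(t)\big)^2\ \ge\ \frac{\sigma^2v_k(t)^2}{J}.
\end{equation}
The same holds for $\ts_k^*$, with $(\Pi\bar\delta)_k$ in place of $v_k(t)$.
\end{enumerate}
\end{theorem}

Motions confined to one bus give a guarantee that can be calibrated locally.

\begin{proposition}\label{prop:local}
Let Design Condition~\ref{dc} hold, with $a$ covering some $T$. Suppose that bus $j$ and each of its neighbours host an honest unit, and that $z$ involves neither $\omega_j$ nor the angle difference of any line at $j$. Let $k$ be an honest unit at $j$. Then, with or without a key, every estimator of $\ts_k(t)$, for any $t\ge0$, or of $\ts_k^*$ has worst-case mean square error at least $\sigma^2/\Lambda_j$ over constant loads. The constant $\Lambda_j$ depends only on $a$, $T$, $M_j$, $D_j$, the lines at $j$, and the units at $j$ and at its neighbours.
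\end{proposition}

This is a quantitative form of the profile privacy sought in \cite[Definition~2]{source}. It holds although the eavesdropper has K1, K2 and K3 for all units, and may meter every other bus.

\begin{Remark}\label{rem:event}
If $\delta$ concerns a single honest unit $k$ and $\bar\delta=0$, as when an appliance is used and then switched off, we may take $\theta=0$, $v=0$, $c=0$. The resulting cost involves only $\delta_k$, $\alpha_k$, $\tau_k$ and $a$. It is valid against every eavesdropper with $k\notin\cC$.
\end{Remark}

\subsection{Optimality and Stability Analysis}
Let $\eta^*$ be the unique point of $\eta(0)+\Ima A^T$ with $AB\eta^*=-E\ts^*$, and let $x_k^*=m_k\lambda^*$. Define the error
\[
\varepsilon=\col\big(\eta-\eta^*,\ \omega,\ x-x^*,\ p^c+\kappa\one-\lambda^*\one,\ n,\ w\big).
\]
We also write $\|\delta\|_T^2=|\delta(0)|^2+\int_0^T|\dot\delta|^2dt$. The following is our main result.

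\begin{theorem}\label{thm:main}
Consider \eqref{eq:net}, \eqref{eq:unit}, \eqref{eq:scheme} under Design Condition~\ref{dc} with $\beta>0$.
\begin{enumerate}[(i)]
\item Both versions of the scheme are optimal. There is $\rho>0$, depending only on the network, the units, $\Gamma$ and $H$, with the following property. For every $0<\gamma<\min\{\rho,\beta,\min_k\alpha_k\}$, every load profile and every initial state, almost surely
\begin{equation}\label{eq:rate}
|\varepsilon(t)|\le(\Lambda_0+\sigma\Xi)\,e^{-\gamma t},\qquad t\ge0 .
\end{equation}
The constant $\Lambda_0$ and the square integrable random variable $\Xi$ do not depend on $\sigma$.
\end{enumerate}
Now let $a$ cover $T$ and fix any eavesdropper. Consider two profiles whose difference $\delta$ vanishes on $\cC$ and equals $\bar\delta$ on $[T,\infty)$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item If $\Pi\bar\delta\in\cV$, then under the keyed version the profiles are $\mu$-indistinguishable with
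\begin{equation}\label{eq:mu}
\mu=\Lambda\|\delta\|_T/\sigma ,
\end{equation}
where $\Lambda$ depends neither on the profiles nor on $\sigma$. The same holds under the keyless version if $\one^T\bar\delta=0$. This last condition is automatic when $\cC\neq\emptyset$.
\item If $\Pi\bar\delta\notin\cV$, then the profiles are separated under every optimal scheme.
\end{enumerate}
\end{theorem}

With $a(t)=e^{-\beta t}$ the theorem applies to all pairs of profiles that agree on $\cC$. The keyed version therefore solves Problem~\ref{prob}, and the keyless version solves it against all eavesdroppers that collude with at least one unit. For the prosumption of a single unit, no key is needed.

\begin{corollary}\label{cor}
Let Design Condition~\ref{dc} hold with $\beta>0$, and let $a$ cover some $T$. Fix an eavesdropper and an honest unit $k$. If $v_k=0$ for all $v\in\cV$, then $\ts_k^*$ is recovered under every optimal scheme. Otherwise, under the keyless version, every estimator of $\ts_k^*$, or of $\ts_k(t)$ for a given $t>0$, has worst-case mean square error at least a positive constant times $\sigma^2$.
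\end{corollary}

\subsection{Discussion}\label{sec:disc}
Consider first an eavesdropper that hears all messages and has at most one frequency meter, with any colluding units located at the metered bus. By Proposition~\ref{prop:V}(ii), the keyless version hides every difference among the honest units that preserves the final total demand. This needs no confidential link, and the colluding units may form a cut of the communication graph. The obstruction in \cite{mo,reza} does not apply, because the sum of the demands is formed by the grid and is not recovered by cancelling masks. If no unit colludes, the keyed version protects all pairs of profiles, which is Gaussian differential privacy in the usual sense.

The mask magnitude enters \eqref{eq:rate} only through the prefactor, so stronger privacy does not reduce the rate. It does enlarge the transients. By linearity and \eqref{eq:rate}, $\Var\theta^\infty_i$ is a finite constant times $\sigma^2$. By \eqref{eq:mu} it is therefore $O(\mu^{-2})$ against single frequency meters. This matches the order of the lower bound \eqref{eq:var} as $\mu\to0$.

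The guarantees have the following limitations. They rely on linear flows and do not protect the cost coefficients. The masks are unbounded, so capacity limits are not enforced. The keyless version reveals the final total demand, since $p^c\to\lambda^*\one$, and the key is an exact real number. Finally, under a decaying schedule late load changes are protected less well than early ones. The choice $a\equiv1$ removes this decay. Theorem~\ref{thm:exact} still applies to it, but exact convergence is replaced by $\limsup_t\Ex|\varepsilon(t)|^2=O(\sigma^2)$.

\section{Illustration on two small networks}\label{sec:ex}

\subsection{A two-bus network}
Take one line with unit susceptance, $M_1=1$ and $D_1=2$. Place one controllable load at each bus, with $h_k=\tau_k=1$, and use the keyless version with $a(t)=e^{-t/4}$. The eavesdropper hears all messages and meters $\omega_2$.

Let $\delta=(1,-1)^T$ and $\varphi(t)=1-(1+t)e^{-t}$, so that $\ddot\varphi+2\dot\varphi+\varphi=1$. Then $\theta=(-\varphi,0)^T$, $v=(1,-\varphi)^T$, $c=0$ is a silent motion. It has $y=(0,\varphi-1)^T$, $f_1=0$ and $f'_1=f_2=f'_2=-e^{-3t/4}$. Hence
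\[
J=2+3\int_0^\infty e^{-3t/2}dt=4 .
\]
Moving an amount $r$ of demand between the buses is therefore $(2|r|/\sigma)$-indistinguishable. Every estimator of $\ts_1(t)$, at any time or at steady state, has worst-case mean square error at least $\sigma^2/4$. Under the scheme of \cite{source}, the same eavesdropper, knowing the initial controller states, obtains $\ts_1^*$ exactly.

\subsection{A five-bus ring}
This example shows that $\cV$ cannot always be found from steady state equations. Let $B_{12}=B_{23}=B_{34}=1$ and $B_{45}=B_{51}=2$. Place one honest unit at each of buses $1$ and $3$, and frequency meters at buses $2$ and $4$.

The vector $\vartheta=(2,0,-2,0,1)^T$ gives $L\vartheta=(4,0,-4,0,0)^T$. So a transfer between the two units leaves the metered angles unchanged at steady state. However, a polynomial solution must satisfy $\vartheta_2=\vartheta_4=0$ and, at buses $2$, $4$ and $5$,
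\[
\vartheta_1+\vartheta_3=0,\qquad\vartheta_3+2\vartheta_5=0,\qquad(M_5s^2+D_5s+4)\vartheta_5=2\vartheta_1 .
\]
These give $(M_5s^2+D_5s)\vartheta_5\equiv0$, so $\vartheta\equiv0$ and $\cV=\{0\}$. The transient reveals both steady state prosumptions under every optimal scheme, however slowly it acts.

\section{Conclusion}\label{sec:conc}
For linear power networks with public quadratic costs and initial states, we have determined which eventually constant load profiles an optimal frequency control scheme can hide from an eavesdropper with messages, meters and colluding units. The answer is given by one subspace. A single distributed scheme attains it with Gaussian differential privacy and exponential convergence to the exact optimum, and needs a key only to hide the total demand from outsiders. Private costs, nonlinear flows and the removal of that key remain open.

\appendix

\emph{Proof of Theorem~\ref{thm:limit}:}
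Let $\varrho$ be the rank of $P$ over the rational functions. By the Smith form \cite{kailath},
\[
P=U\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}R,
\]
where $U$ and $R$ are polynomial matrices with polynomial inverses, and $\Delta=\mathrm{diag}(d_1,\dots,d_\varrho)$ has nonzero polynomial entries. Let $R_1$ consist of the first $\varrho$ rows of $R$. The polynomial vectors annihilated by $P$ are the polynomial combinations of the columns of $R^{-1}$ with index greater than $\varrho$. Their values at $s=0$ thus form the space
\begin{equation}\label{eq:K}
\mathcal K=\ker R_1(0),\qquad\dim\mathcal K=|\cN|+|\cU|-\varrho ,
\end{equation}
and $\cV$ is the projection of $\mathcal K$ onto the second block of coordinates.

Fix $\ell_0\in\cV^\perp$. The row $(0,\ell_0^T)$ annihilates $\mathcal K$, so it equals $b^TR_1(0)$ for some $b$. Put $\ell(s)=b^TR_1(s)$ and $d=d_1\cdots d_\varrho$. Since $\Delta R_1$ consists of the first $\varrho$ rows of $U^{-1}P$, there is a polynomial row $\pi$ with $d\,\ell=\pi P$.

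Let $(\eta^0,\omega^0)$ solve \eqref{eq:net} with $\ts=0$ from the known initial state, and let $z^0$ be its meter output. The energy $\frac12\eta^TB\eta+\frac12\omega^TM\omega$ has derivative $-\omega^TD\omega$ along this solution, so $\omega^0\to0$ by LaSalle's principle. For the actual trajectory put $\theta(t)=\int_0^t(\omega-\omega^0)$, and extend all signals by zero to $t<0$. As $\theta(0)=\dot\theta(0)=0$, we have in the sense of distributions on $\R$
\[
P(\partial)\col(\theta,\ts)=\col(0,\ z-z^0,\ \ts_\cC).
\]
Let $\chi$ be smooth, supported in $(0,1)$ and of integral one. The function $\zeta=\ell(\partial)\big(\chi*\col(\theta,\ts)\big)$ is smooth, vanishes for $t\le0$ and satisfies
\[
d(\partial)\zeta=\pi(\partial)\big(\chi*\col(0,\ z-z^0,\ \ts_\cC)\big).
\]
This differential equation has a unique solution that vanishes for $t\le0$. Hence $\zeta(t)$ is a measurable function of the view up to time $t$, and this function does not depend on the scheme.

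Write $\ell(s)=(0,\ell_0^T)+s\,\ell_1(s)$. Then
\[
\zeta=\ell_0^T(\chi*\ts)+\ell_1(\partial)\col(\chi*\dot\theta,\ \dot\chi*\ts).
\]
Under an optimal scheme, $\dot\theta\to0$ and $\ts\to\ts^*$. Every derivative of $\chi$ has integral zero, so the second term tends to zero and $\zeta\to\ell_0^T\ts^*$. Letting $\ell_0$ range over an orthonormal basis of $\cV^\perp$ gives the estimator. If $\Pi\bar\delta\notin\cV$, its almost sure limits under the two profiles differ, so the laws are mutually singular. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{prop:V}:}
(i) We have $\varrho\le|\cN|+N_z+|\cC|$, so \eqref{eq:K} gives $\dim\mathcal K\ge|\cU\setminus\cC|-N_z$. An element $(\vartheta,0)$ of $\mathcal K$ satisfies $L\vartheta=0$. Thus the projection onto $\cV$ loses at most one dimension.

(ii) Replace the meter rows $(sI_S,0)$ of $P$ by $(I_S,0)$ and call the result $\hat P$. This changes neither the polynomial kernel nor $\varrho$. We claim that $\hat P(0)$ has full row rank. A left null vector $(b_1,b_2,b_3)$ satisfies
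\[
Lb_1+I_S^Tb_2=0,\qquad E^Tb_1+I_\cC^Tb_3=0 .
\]
By the second equation, $b_1$ vanishes at every bus with an honest unit, and there is at least one such bus. If $|S|\le1$, multiplying the first equation by $\one^T$ gives $b_2=0$, so $Lb_1=0$. If every bus of $S$ hosts an honest unit, multiplying it by $b_1^T$ gives $b_1^TLb_1=0$. In both cases $b_1$ is constant, hence zero, and then $b_2=0$ and $b_3=0$. This proves the claim.

It follows that $\hat P(0)$ has rank $\varrho$. Since $\mathcal K\subseteq\ker\hat P(0)$, \eqref{eq:K} gives equality, which is \eqref{eq:static}. This kernel has dimension $|\cU\setminus\cC|-|S|$. The projection onto $\cV$ is injective if $S\ne\emptyset$, and has kernel spanned by $(\one,0)$ if $S=\emptyset$. If $|S|\le1$ and $\one^Tv=0$, a solution of $L\vartheta=-Ev$ exists and can be shifted by a constant to vanish on $S$.

(iii) Use \eqref{eq:static} and let $j=j(k)$. If $l$ is a second honest unit at $j$, then $e_k-e_l\in\cV$. Otherwise $v_k=-(L\vartheta)_j$ for all $v\in\cV$. Every $\vartheta$ with $\vartheta_S=0$ occurs in \eqref{eq:static}, because every bus hosts an honest unit. Finally, $(L\vartheta)_j=0$ for all such $\vartheta$ exactly when $S$ contains $j$ and its neighbours. \hfill$\blacksquare$

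\medskip
\emph{Proof of Proposition~\ref{prop:var}:}
We have $\eta(t)\to\eta(0)+A^T\theta^\infty$, so the right-hand side of the frequency equation in \eqref{eq:net} converges. Its limit is zero because $\omega\to0$. Hence $L\theta^\infty=-E\ts^*-AB\eta(0)$.

Thus $\theta_i^\infty-\theta_j^\infty$ is deterministic under each profile, and it changes by $\vartheta_i-\vartheta_j$ between them. Consequently $\theta^\infty_i$ and $\theta_j^\infty$ have the same variance, and the mean of one of them changes by at least $|\vartheta_i-\vartheta_j|/2$. That variable is a function of the view of the corresponding eavesdropper. By the Cauchy--Schwarz inequality (the Chapman--Robbins bound), the squared change of its mean is at most its variance times the $\chi^2$-divergence of the two laws. This divergence is at most $e^{\mu^2}-1$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:exact}:}
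Let
\[
\xi=(\kappa/\sigma,\ n(0)/\sigma,\ w(0)/\sigma,\ W,\ W'),
\]
omitting the first entry in the keyless version. Let $\mathcal H$ be the Hilbert space of tuples of the same shape, with square integrable functions in place of $W,W'$. For $F\in\mathcal H$, we write $\xi+F$ for the result of adding the finite dimensional entries of $F$ to those of $\xi$, and the primitives of its functions to $W,W'$. The Wiener integral $\langle F,\xi\rangle$ has law $N(0,\|F\|^2)$. As $a$ is piecewise $C^1$, \eqref{eq:masks} can be solved path by path through integration by parts. The closed loop solution is then an affine function of $(p^L,\xi)$.

\emph{Step 1: changes that leave the view fixed.}
Denote by $\Delta$ the change of a variable when $(p^L,\xi)$ becomes $(p^L+\delta,\xi+F)$. Suppose that the view does not change. Put $\theta=\int_0^t\Delta\omega$, $v=\Delta\ts$ and $c=\Delta\kappa$. By \eqref{eq:net} and Definition~\ref{def:eav}, $(\theta,v,c)$ is a silent motion. Moreover $\Delta g=\delta-v=y+cQ^{-1}\one$. Since $\Delta p^c=0$, equations \eqref{eq:scheme} and \eqref{eq:unit} reduce to
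\begin{equation}\label{eq:diff}
\Delta n_k=-y_k,\qquad
(\partial+\alpha_k)\Delta x_k=\frac{m_k}{h_k\tau_k}\Delta g_k,\qquad
\Delta w_k=\Delta g_k-\Delta x_k-h_k(c-o_k),
\end{equation}
with $\Delta x_k(0)=0$. We have $\alpha_k-m_k/(h_k\tau_k)=1/\tau_k$ and $h_k\alpha_k=1/(q_k\tau_k)$. Applying $\partial+\alpha_k$ to the first and last equations therefore gives
\begin{equation}\label{eq:diff2}
\begin{aligned}
(\partial+\alpha_k)\Delta n_k&=-(\dot y_k+\alpha_ky_k),&\Delta n_k(0)&=-y_k(0),\\
(\partial+\alpha_k)\Delta w_k&=\dot y_k+y_k/\tau_k+h_k(\dot o_k+\alpha_ko_k),\quad&\Delta w_k(0)&=y_k(0)+m_kc .
\end{aligned}
\end{equation}
Comparison with \eqref{eq:masks} shows that
\begin{equation}\label{eq:F}
F=\sigma^{-1}\big(c,\ -y(0),\ (y_k(0)+m_kc)_k,\ -f,\ f'\big),
\end{equation}
except possibly at times where $a=0$. Almost everywhere on that set, the numerators in \eqref{eq:f} vanish. Hence $J\le\sigma^2\|F\|^2$.

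Conversely, take a silent motion with $J<\infty$ and define $F$ by \eqref{eq:F}, so that $\|F\|^2=J/\sigma^2$. Set $\Delta p^c=0$, $\Delta\kappa=c$, $\Delta\eta=A^T\theta$, $\Delta\omega=\dot\theta$ and $\Delta g=\delta-v$, and define $\Delta n,\Delta x,\Delta w$ by \eqref{eq:diff}. By \eqref{eq:silent} and \eqref{eq:diff2}, these signals satisfy the equations for the change caused by $(\delta,F)$. By uniqueness, they are that change. The messages and the meter readings are unchanged. For $k\in\cC$ we have $c=0$ and $\delta_k=v_k=o_k=0$, so no variable of unit $k$ changes. Thus adding any real multiple of $(\delta,F)$ to $(p^L,\xi)$ leaves the view fixed, and adds the same multiple of $v$ to $\ts$.

\emph{Step 2: sufficiency in (i).}
Take a silent motion with $J\le\sigma^2\mu^2$, and let $\mu_0=\|F\|\le\mu$. If $\mu_0=0$, the two views coincide. Otherwise put
\[
Z=\langle F,\xi\rangle/\mu_0,\qquad\xi^\perp=\xi-(Z/\mu_0)F .
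\]
These are jointly Gaussian and uncorrelated, hence independent, and $Z\sim N(0,1)$. For $r\in\R$ let $Y=r-Z/\mu_0$, which has law $N(r,\mu_0^{-2})$. Then
\begin{equation}\label{eq:dec}
(p^L+r\delta,\ \xi)=(p^L+Y\delta,\ \xi^\perp)+(r-Y)(\delta,F).
\end{equation}
By Step 1, the view under $p^L+r\delta$ is a function of $(Y,\xi^\perp)$, and neither this function nor the law of $\xi^\perp$ depends on $r$. Taking $r=0$ and $r=1$ proves $\mu_0$-indistinguishability. This implies $\mu$-indistinguishability, since scaling by $\mu_0/\mu$ and adding independent noise sends $N(0,1),N(\mu,1)$ to $N(0,1),N(\mu_0,1)$.

\emph{Step 3: necessity in (i).}
Let $l$ be a finite linear combination of values of the signals in the view. It equals a deterministic term plus $\langle F_l,\xi\rangle$, with $F_l\in\mathcal H$ independent of the load. Let $d_l$ be the change of the deterministic term between the two profiles. The two laws of $l$ are normal with variance $\|F_l\|^2$, and their total variation distance is at most $2\Phi(\mu/2)-1$. Hence $|d_l|\le\mu\|F_l\|$.

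So $F_l\mapsto-d_l$ is a well defined linear functional of norm at most $\mu$ on a subspace of $\mathcal H$. By the Riesz theorem, there is $F$ with $\|F\|\le\mu$ and $\langle F_l,F\rangle=-d_l$ for all $l$. The change $(\delta,F)$ then leaves the view fixed, and Step 1 gives a silent motion with $J\le\sigma^2\mu^2$.

\emph{Step 4: part (ii).}
By \eqref{eq:dec} and Step 1, $\ts_k(t)=S_0+(r-Y)v_k(t)$, where $S_0$ is a function of $(Y,\xi^\perp)$ that does not depend on $r$. Assume $v_k(t)\ne0$, since otherwise there is nothing to prove. Then $\hat r=Y+(\hat S-S_0)/v_k(t)$ is a randomized estimator of $r$ from $Y$, with error $(\hat S-\ts_k(t))/v_k(t)$. The minimax squared error for the mean of a normal variable on $\R$ equals its variance \cite{lehmann}, which here is $\mu_0^{-2}=\sigma^2/J$. This gives \eqref{eq:mse}. For the steady state, apply the same argument to $\ts^*_k=(\Pi\bar p^L)_k+r(\Pi\bar\delta)_k$. \hfill$\blacksquare$

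\medskip
\emph{Proof of Proposition~\ref{prop:local}:}
Choose an honest unit $k_i$ at each neighbour $i$ of $j$, and define the constant profile
\[
\delta=e_k-\sum_i\frac{B_{ij}}{L_{jj}}e_{k_i}.
\]
Then $E\delta=Le_j/L_{jj}$ and $\Pi\delta=\delta$. Let $\varphi$ be smooth on $[0,\infty)$, with $\varphi(0)=\dot\varphi(0)=0$ and $\varphi=1$ on $[T,\infty)$. Put
\[
\theta=-\frac{\varphi}{L_{jj}}e_j,\qquad v=\varphi\,\delta+\frac{M_j\ddot\varphi+D_j\dot\varphi}{L_{jj}}e_k,\qquad c=0 .
\]
Substitution verifies \eqref{eq:silent}. The signals $y$ and $o$ vanish on $[T,\infty)$, and are supported on the units at $j$ and the units $k_i$. Also $y_{k_i}(0)\ne0$. Hence $0<J<\infty$, and $J$ depends only on $\varphi$ and the listed data.

We have $v_k(t)=1$ for $t\ge T$ and $(\Pi\delta)_k=1$, so Theorem~\ref{thm:exact}(ii) covers these times and the steady state. For $t_0\in[0,T)$, choose $\varphi$ with $\varphi(t_0)=\dot\varphi(t_0)=0$ and $\ddot\varphi(t_0)=1$. Then $v_k(t_0)=M_j/L_{jj}\neq0$. By continuity and the compactness of $[0,T]$, finitely many choices of $\varphi$ suffice to make $\max_\varphi v_k(t)^2/J$ bounded away from zero on $[0,T]$. Applying \eqref{eq:mse} completes the proof. \hfill$\blacksquare$

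\medskip
\emph{Proof of Theorem~\ref{thm:main}:}
(i) Write $\hat\eta=\eta-\eta^*\in\Ima A^T$, $\hat x=x-x^*$, $\hat p=p^c+\kappa\one-\lambda^*\one$ and $\hat g=g-g^*$. The gain condition gives
\begin{align*}
\hat g_k&=\hat x_k+h_k(\hat p_k-\omega_{j(k)})+w_k,\\
\dot{\hat\eta}&=A^T\omega,\\
M\dot\omega&=E\hat g-D\omega-AB\hat\eta-E(p^L-\bar p^L),\\
\tau_k\dot{\hat x}_k&=-\hat x_k+m_k(\hat p_k-\omega_{j(k)})+(m_k/h_k)w_k,\\
\Gamma\dot{\hat p}&=\hat g-Q^{-1}\hat p-HH^T\hat p+n .
\end{align*}
This is a time-invariant linear system with inputs $n$, $w$ and $p^L-\bar p^L$. Set the inputs to zero and, following \cite{trip}, consider
\[
V=\tfrac12\hat\eta^TB\hat\eta+\tfrac12\omega^TM\omega+\tfrac12\hat p^T\Gamma\hat p+\sum_{k:\,m_k>0}\frac{\tau_k\hat x_k^2}{2m_k}.
\]
Using $1/q_k=m_k+h_k$, we obtain
\[
\dot V=-\omega^TD\omega-\sum_kh_k\omega_{j(k)}^2-\sum_{k:\,m_k>0}\frac{(\hat x_k-m_k\hat p_k)^2}{m_k}-|H^T\hat p|^2 .
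\]
On a trajectory with $\dot V\equiv0$, we have $\omega=0$, $\hat p\in\Ima\one$ and $\hat g=Q^{-1}\hat p$. Summing the frequency equations gives $\one^TQ^{-1}\hat p=0$, so $\hat p=0$ and $\hat x=0$. Then $AB\hat\eta=0$ with $\hat\eta\in\Ima A^T$, so $\hat\eta=0$. By LaSalle's principle the system matrix is Hurwitz. Let $-\rho$ be the largest real part of its eigenvalues.

Fix $\gamma$ as in the statement. Since $\gamma<\beta$, the martingale $X_k(t)=\int_0^te^{\gamma t'}a(t')\,dW_k(t')$ is bounded in mean square. By Doob's inequality, $\sup_t|X_k(t)|$ is square integrable. Now
\[
n_k(t)=e^{-\alpha_kt}n_k(0)+\sigma e^{-\gamma t}\int_0^te^{-(\alpha_k-\gamma)(t-t')}dX_k(t').
\]
Integration by parts bounds the last integral by $2\sup_t|X_k(t)|$. The same argument applies to $w_k$. Thus both masks are bounded by $\sigma e^{-\gamma t}$ times a square integrable variable that does not depend on $\sigma$.

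The input $p^L-\bar p^L$ is bounded and has compact support, and $\kappa$ enters only through $\hat p(0)$. Since $\gamma<\rho$, variation of constants gives \eqref{eq:rate}. In particular $\omega\to0$ and $g\to g^*$, so the scheme is optimal.

If instead $\beta=0$, then $\Ex n_k(t)^2\le\sigma^2(e^{-2\alpha_kt}+a_0^2/(2\alpha_k))$, and likewise for $w_k$. Variation of constants and Minkowski's inequality then give the mean square bound stated in Section~\ref{sec:disc}.

(ii) Fix a basis of $\cV$ and a polynomial solution of $P\col(\vartheta,\nu)\equiv0$ for each basis vector. Linear combination gives a solution with $\nu(0)=\Pi\bar\delta$ whose coefficients depend linearly on $\bar\delta$. Let $\varphi$ be smooth, zero near $t=0$ and equal to one on $[T,\infty)$. Put
\[
\theta=\vartheta(\partial)\varphi,\qquad v=\nu(\partial)\varphi,\qquad c=\lambda(\bar\delta).
\]
Then \eqref{eq:silent} holds. If there is some $k\in\cC$, then $\bar\delta_k=0$ and $(\Pi\bar\delta)_k=0$, which forces $\lambda(\bar\delta)=0$, that is $\one^T\bar\delta=0$. In the keyless case $c=0$ by hypothesis. So $(\theta,v,c)$ is a silent motion in every case claimed.

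For $t\ge T$ we have $\theta=\vartheta(0)$ and $v=\Pi\bar\delta$. Hence, for these times,
\[
o=0,\qquad y=\bar\delta-\Pi\bar\delta-\lambda(\bar\delta)Q^{-1}\one=0,
\]
and the integrals in \eqref{eq:J} extend only over $[0,T]$. There $1/a$ is bounded. The numbers $|c|$ and $|y(0)|$, and the $L^2(0,T)$ norms of $y,\dot y,o,\dot o$, are at most a fixed multiple of $\|\delta\|_T$. Therefore $J\le\Lambda^2\|\delta\|_T^2$, and Theorem~\ref{thm:exact}(i) gives \eqref{eq:mu}.

(iii) This is Theorem~\ref{thm:limit}. \hfill$\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{cor}:}
In the first case $e_k\in\cV^\perp$, and Theorem~\ref{thm:limit} applies. In the second, take a constant $\delta\in\cV$ with $\delta_k=1$. Then $\one^T\delta=0$ and $\Pi\delta=\delta$. The construction in the proof of Theorem~\ref{thm:main}(ii), with $\min\{t,T\}$ in place of $T$, gives a silent motion with $c=0$, $v_k(t)=1$ and $J<\infty$. Also $J>0$, since $y(0)=\delta$. The claim follows from Theorem~\ref{thm:exact}(ii). \hfill$\blacksquare$

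\end{document}
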